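# AN EXACT CONVERGENCE CRITERION FOR SYSTEMS OF REGULARIZED NONCONVEX VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a cyclic system of $N$ set-valued variational inequalities on a uniformly $r$-prox-regular subset of a Hilbert space. We show that the perturbed projection algorithm with Nadler selections converges strongly if $N$ scalar inequalities of Kepler type are solvable. The relaxation parameters may be any numbers in $[0,1]$ with divergent sum, and the errors tend to zero and have bounded variation. If the inequalities are unsolvable, a finite-valued system in $\mathbb R^4$ makes the algorithm diverge for all sufficiently small relaxation parameters with divergent sum. For a common Lipschitz constant $\theta<1$, a feasible start and no errors, the criterion bounds the initial residuals by $r(\sqrt{1-\theta^2}-\theta\arccos\theta)$. No method can improve this bound by the factor $1.061$, because above $r(1-\theta)^{3/2}$ a system in $\ell^2$ may have no solution. For $N=1$ the latter value is the exact threshold for solvability.

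*Mathematics Subject Classification:* 49J40, 47H10, 47J25.

*Key words and phrases:* regularized nonconvex variational inequalities, uniformly prox-regular sets, Nadler selections, Kantorovich condition, mixed errors.

## 1. Introduction

Since the work of Stampacchia [13], variational inequalities on convex sets have been solved by composing a contraction with a projection. For a uniformly $r$-prox-regular set, the projection is guaranteed to be single-valued only within distance $r$ of the set, and it may expand distances there [6, 7, 11]. Ansari, Balooee and Yao [1] pointed out errors in early extensions to such sets and studied regularized systems; see also [15]. For gradient operators, convergence has been proved under bounds on the size of the gradient [2, 3].

Salahuddin [12] proposed a cyclic system of $N$ regularized inequalities with set-valued operators, together with a perturbed projection algorithm based on Nadler's selection [10]. Theorem 4.4 of [12] asserts solvability and convergence, but no hypothesis keeps the iterates near the set. Such a hypothesis is necessary. The natural one, as in Kantorovich's theory [9], is a bound on the initial residuals. If all links of the system have Lipschitz constant $\theta<1$, the contraction argument of [12], once localized, permits residuals up to $r(1-\sqrt\theta)^2$, which is of order $(1-\theta)^2$.

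In this paper we find the best such hypothesis, for every $N$ and arbitrary Lipschitz constants $\theta_i$. It is the solvability in $[0,\pi/2)^N$ of
$$\delta_i+\theta_i\psi_{i+1}\le a_i\sin\psi_i\qquad(i=1,\dots,N),$$
where $r(1-a_i)$ is the distance of the $i$-th starting point from the set and $r\delta_i$ measures its residual and the errors. Theorem 4.3 proves that this condition is sufficient. Theorem 4.4 shows that no weaker condition on $\theta_i,a_i,\delta_i$ suffices for all relaxation parameters, even with finitely many values, nearest-point selections and no errors.

For equal constants and a feasible start, the admissible residual is of order $(1-\theta)^{3/2}$. Theorem 4.6 shows that the resulting constant is within $6.1\%$ of what any method could guarantee. Theorem 4.7 shows that, for $N=1$, the remaining gap is due to the algorithm. We know of no earlier exact criterion for this algorithm.

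## 2. Preliminaries

Let $H$ be a real Hilbert space, $CB(H)$ the family of its nonempty closed bounded subsets, $K\subset H$ a nonempty closed set and $d_K$ its distance function. We write $t_+=\max\{t,0\}$, and $\mathbf i$ denotes the imaginary unit.

**DEFINITION 2.1.** The proximal normal cone $N_K^P(y)$ at $y\in K$ consists of all $\zeta$ for which there is $c\ge0$ with $\langle\zeta,y'-y\rangle\le c\|y'-y\|^2$ for all $y'\in K$. The set $K$ is *uniformly $r$-prox-regular* if
$$\langle\zeta,y'-y\rangle\le\frac{\|\zeta\|}{2r}\|y'-y\|^2\qquad(y,y'\in K,\ \zeta\in N_K^P(y)).\tag{2.1}$$

From now on $K$ has this property, $0<r<\infty$, and $U=\{q\in H:d_K(q)<r\}$. In all proofs we rescale the norm so that $r=1$. This changes no Lipschitz constant.

**PROPOSITION 2.2** ([6, 11]). *Every $q\in U$ has a unique nearest point $P_Kq$ in $K$, and $q-P_Kq\in N_K^P(P_Kq)$.*

**PROPOSITION 2.3** (Kirszbraun–Valentine [14]). *A Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

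**DEFINITION 2.4.** A set-valued mapping $T$ is *$\xi$-Lipschitz* if for all $x,x'$ and $u\in T(x)$ there is $u'\in T(x')$ with $\|u-u'\|\le\xi\|x-x'\|$.

For compact values this is Lipschitz continuity in the Hausdorff metric. For values in $CB(H)$, Hausdorff constant $\xi$ gives this property with every $\xi'>\xi$.

The next lemma refines Federer's Lipschitz estimate [7] by retaining the change in the distance to $K$.

**LEMMA 2.5.** *Let $r=1$, $q,q'\in U$, $b=1-d_K(q)$ and $b'=1-d_K(q')$. Then*
$$\|q-q'\|^2\ge(b-b')^2+bb'\|P_Kq-P_Kq'\|^2.\tag{2.2}$$

*Proof.* Put $D=P_Kq-P_Kq'$, $\nu=q-P_Kq$, $\nu'=q'-P_Kq'$, $t=\|\nu\|$ and $t'=\|\nu'\|$. By (2.1),
$$A=\langle\nu,D\rangle+\tfrac t2\|D\|^2\ge0,\qquad B=-\langle\nu',D\rangle+\tfrac{t'}2\|D\|^2\ge0.$$
If $tt'>0$, expansion gives
$$\|q-q'\|^2-(t-t')^2-bb'\|D\|^2=2b'A+2bB+tt'\Big\|D+\frac\nu t-\frac{\nu'}{t'}\Big\|^2.$$
If $tt'=0$, the same identity holds without its last term. ∎

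In particular, $P_K$ is $1/b$-Lipschitz on $\{d_K\le1-b\}$. The following length estimate is related to the arcsine bound for geodesic distances in sets of positive reach [5].

**LEMMA 2.6.** *Let $r=1$, $a=1-d_K(q^0)$ and $s=\sum_{k<m}\|q^{k+1}-q^k\|<a$. Then $q^0,\dots,q^m\in U$ and*
$$\sum_{k<m}\|P_Kq^{k+1}-P_Kq^k\|\le\arcsin(s/a).$$

*Proof.* We have $b_k:=1-d_K(q^k)\ge a-s>0$. Define $\varphi_k\in[0,\pi]$ by
$$2\sin(\varphi_k/2)=\min\{2,\|P_Kq^{k+1}-P_Kq^k\|\},$$
and put $z_k=b_k\exp(\mathbf i\sum_{j<k}\varphi_j)$. By (2.2), $|z_{k+1}-z_k|\le\|q^{k+1}-q^k\|$. Hence all $z_k$ lie in the disc $|z-a|\le s$, on which $|\arg z|\le\arcsin(s/a)<\pi/2$.

If $\sum_{j<k}\varphi_j\in[0,\pi/2)$, the next partial sum lies in $[0,3\pi/2)$ and is an argument of $z_{k+1}$. It is therefore at most $\arcsin(s/a)$. By induction this bound holds for every partial sum. In particular $\varphi_k<\pi/2$, so $\|P_Kq^{k+1}-P_Kq^k\|=2\sin(\varphi_k/2)\le\varphi_k$. ∎

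## 3. System of Regularized Nonconvex Variational Inequalities

Indices are taken modulo $N$. Let $T_i,F_i:H\to CB(H)$, $Q_i:H\times H\to H$, $g_i,h_i:H\to H$ and $\eta_i>0$. In [12] the mappings $T_i,F_i$ have a second variable, but Definition 2.9 there forces them to be independent of it.

We seek $x_i\in H$, $u_i\in T_i(x_{i+1})$ and $v_i\in F_i(x_{i+1})$ such that
$$y_i=h_i(x_i),\qquad w_i=g_i(x_{i+1})-\eta_iQ_i(u_i,v_i)\tag{3.1}$$
satisfy $y_i\in K$ and
$$\langle y_i-w_i,y-y_i\rangle+\frac{\|y_i-w_i\|}{2r}\|y-y_i\|^2\ge0\qquad(y\in K,\ i=1,\dots,N).\tag{3.2}$$
A *projection solution* is a tuple with $w_i\in U$ and $y_i=P_Kw_i$ for all $i$.

**LEMMA 3.1.** *System (3.2) is equivalent to the inclusions $w_i-y_i\in N_K^P(y_i)$. Every projection solution solves (3.2).*

*Proof.* This follows from Definition 2.1 and Proposition 2.2. ∎

The system in [12] has the coefficient $1/(2r)$ in place of $\|y_i-w_i\|/(2r)$. That version also implies the inclusions, and it follows from (3.2) when $\|y_i-w_i\|\le1$. Thus our existence results produce solutions of the fixed point problem of [12], and our nonexistence result covers all these formulations.

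**DEFINITION 3.2.** Let $\theta_1,\dots,\theta_N>0$. The system is of *type* $(\theta_i)$ if, for every $i$:

(i) $g_i,Q_i$ are continuous, and $h_i$ is bijective with a Lipschitz inverse;

(ii) $T_i$ is $\xi_i$-Lipschitz and $F_i$ is $\rho_i$-Lipschitz;

(iii) whenever $u\in T_i(x)$, $u'\in T_i(x')$, $v\in F_i(x)$, $v'\in F_i(x')$, $\|u-u'\|\le\xi_i\|x-x'\|$ and $\|v-v'\|\le\rho_i\|x-x'\|$, we have
$$\|g_i(x)-\eta_iQ_i(u,v)-g_i(x')+\eta_iQ_i(u',v')\|\le\theta_i\|h_{i+1}(x)-h_{i+1}(x')\|.$$

**REMARK 3.3.** Assume hypotheses (i)–(vi) of [12, Theorem 4.4], with the notation used there. Read relaxed cocoercivity with an arbitrary fixed second argument of $Q_i$, as in [12, (4.19)], and enlarge $\xi_i,\rho_i$ slightly if the values are not compact. Let $\vartheta_i$ be a Lipschitz constant of $I-g_i$. The Lipschitz, $\beta_i$-strongly monotone mapping $h_i$ is bijective with $1/\beta_i$-Lipschitz inverse. The triangle inequality then gives (iii) for any
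$$\theta_i\ge\frac1{\beta_{i+1}}\Big(\vartheta_i+\sqrt{1-2\eta_i(\lambda_i-\kappa_i\zeta_i^2\xi_i^2)+\eta_i^2\zeta_i^2\xi_i^2}+\eta_i\varrho_i\rho_i\Big).$$

**EXAMPLE 3.4.** A *model system* has
$$g_i=h_i=I,\qquad\eta_i=1,\qquad T_i(x)=\{x\},\qquad Q_i(u,v)=u-v,$$
and $\theta_i$-Lipschitz mappings $F_i$. Then $y_i=x_i$, $w_i=v_i$, and the system is of type $(\theta_i)$.

Model systems satisfy hypotheses (i)–(vi) of [12, Theorem 4.4] with $\rho_i=\theta_i$, $\lambda_i=2$ and all other constants equal to $1$. The contraction factor in the proof of that theorem becomes $\Theta=\max_i\theta_i\,r/(r-r')$. It is less than $1$ for small $r'$ whenever all $\theta_i<1$.

## 4. Main results

**ALGORITHM 4.1.** Let $\alpha_n\in[0,1]$ and $e_i^n\in H$. Choose $q_i^0\in U$, put $x_i^0=h_i^{-1}(P_Kq_i^0)$, and choose $u_i^0\in T_i(x_{i+1}^0)$ and $v_i^0\in F_i(x_{i+1}^0)$. With $y_i^n,w_i^n$ given by (3.1), set
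$$q_i^{n+1}=(1-\alpha_n)q_i^n+\alpha_n(w_i^n+e_i^n),\qquad x_i^{n+1}=h_i^{-1}(P_Kq_i^{n+1}).$$
Then select $u_i^{n+1}\in T_i(x_{i+1}^{n+1})$ and $v_i^{n+1}\in F_i(x_{i+1}^{n+1})$ with
$$\|u_i^{n+1}-u_i^n\|\le\xi_i\|x_{i+1}^{n+1}-x_{i+1}^n\|,\qquad\|v_i^{n+1}-v_i^n\|\le\rho_i\|x_{i+1}^{n+1}-x_{i+1}^n\|.\tag{4.1}$$

**REMARK 4.2.** This is [12, Algorithm 4.3] with two adjustments. First, (4.1) omits the extra factor $1+1/(n+1)$, which equals $2$ at the first step and would affect the exact constants. Nearest-point selections obey both rules. Second, we use one error sequence. For constant $\alpha_n=\alpha>0$, the second error $r_i^n$ of [12] is absorbed by writing $e_i^n+r_i^n/\alpha$.

Put
$$a_i=1-\frac{d_K(q_i^0)}r,\qquad\delta_i=\frac1r\Big(\|w_i^0+e_i^0-q_i^0\|+\sum_{n\ge0}\|e_i^{n+1}-e_i^n\|\Big).$$
Our criterion is the following:
$$\text{there are }\psi_1,\dots,\psi_N\in[0,\pi/2)\text{ with }\quad\delta_i+\theta_i\psi_{i+1}\le a_i\sin\psi_i\quad(i=1,\dots,N).\tag{4.2}$$

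**THEOREM 4.3.** *Let the system be of type $(\theta_i)$. Suppose that $\sum\alpha_n=\infty$, $e_i^n\to0$ and (4.2) holds. Then Algorithm 4.1 is well defined for all selections satisfying (4.1), and*
$$\sum_n\|q_i^{n+1}-q_i^n\|\le ra_i\sin\psi_i,\qquad\sum_n\|y_i^{n+1}-y_i^n\|\le r\psi_i.\tag{4.3}$$
*The sequences $(x_i^n,u_i^n,v_i^n)$ converge strongly to a projection solution.*

*Proof.* Put $p_i^n=w_i^n+e_i^n-q_i^n$. As long as the iterates are defined,
$$q_i^{n+1}-q_i^n=\alpha_np_i^n,\qquad p_i^{n+1}=(1-\alpha_n)p_i^n+(w_i^{n+1}-w_i^n)+(e_i^{n+1}-e_i^n).$$
By Definition 3.2(iii),
$$\|p_i^{n+1}\|+\|q_i^{n+1}-q_i^n\|\le\|p_i^n\|+\theta_i\|y_{i+1}^{n+1}-y_{i+1}^n\|+\|e_i^{n+1}-e_i^n\|.$$
Summation gives
$$\|p_i^n\|+\sum_{k<n}\|q_i^{k+1}-q_i^k\|\le\delta_i+\theta_i\sum_{k<n}\|y_{i+1}^{k+1}-y_{i+1}^k\|.\tag{4.4}$$

Suppose that $\sum_{k<n}\|q_i^{k+1}-q_i^k\|\le a_i\sin\psi_i$ for every $i$, as is the case for $n=0$. By Lemma 2.6, $q_i^n\in U$ and $\sum_{k<n}\|y_i^{k+1}-y_i^k\|\le\psi_i$. Since $\|q_i^{n+1}-q_i^n\|\le\|p_i^n\|$, inequalities (4.4) and (4.2) yield
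$$\sum_{k\le n}\|q_i^{k+1}-q_i^k\|\le\delta_i+\theta_i\psi_{i+1}\le a_i\sin\psi_i.$$
This proves (4.3) by induction.

Hence $q_i^n\to q_i^*$ with $d_K(q_i^*)\le1-a_i+a_i\sin\psi_i<1$, and $y_i^n\to P_Kq_i^*$. By Definition 3.2(i) and (4.1), the sequences $x_i^n,u_i^n,v_i^n$ have finite length, so they converge to some $x_i^*,u_i^*,v_i^*$. The mappings $T_i,F_i$ are Lipschitz with closed values, so $u_i^*\in T_i(x_{i+1}^*)$ and $v_i^*\in F_i(x_{i+1}^*)$.

Finally, $p_i^n\to w_i^*-q_i^*$, while $\sum\alpha_n\|p_i^n\|<\infty$ and $\sum\alpha_n=\infty$. Therefore $w_i^*=q_i^*$ and $h_i(x_i^*)=P_Kw_i^*$. ∎

The converse uses a path which runs along a tangent to a small circle and then around that circle. It was suggested by the "lady in the lake" pursuit problem; see [4].

**THEOREM 4.4.** *Let $N\ge1$, $r>0$, $a_i\in(0,1]$ and $\theta_i,\delta_i>0$, and suppose that (4.2) fails. Then there are a circle $K\subset\mathbb R^4$ of radius $r$, a model system of type $(\theta_i)$ with finite-valued $F_i$, initial data with*
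$$d_K(q_i^0)=r(1-a_i),\qquad\|w_i^0-q_i^0\|<r\delta_i,$$
*and numbers $\bar\alpha\in(0,1]$, $r'<r$ with the following property.*

*Let $\alpha_n\in[0,\bar\alpha]$, $\sum\alpha_n=\infty$ and $e_i^n=0$, and let $v_i^{n+1}$ be any point of $F_i(x_{i+1}^{n+1})$ nearest to $v_i^n$. Then $d_K(q_i^n)\le r'$ for all $i,n$, but none of the sequences $(x_i^n)_n$ converges.*

*Proof.* **Step 1: a critical configuration.** Let $t$ be the largest number in $(0,1]$ for which
$$G_i(\psi):=a_i\sin\psi_i-t(\delta_i+\theta_i\psi_{i+1})\ge0\qquad(i=1,\dots,N)$$
has a solution in $[0,\pi/2]^N$. It exists by compactness, since small values of $t$ qualify. Fix a solution $\psi$. All its coordinates are positive.

No $\psi'\in(0,\pi)^N$ has all $G_i(\psi')>0$. Otherwise, replace each $\psi_i'$ by $\min\{\psi_i',\pi-\psi_i'\}$ and then decrease it slightly. This gives a strict solution in $(0,\pi/2)^N$, which contradicts the failure of (4.2) if $t=1$, and the maximality of $t$ if $t<1$.

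It follows that all $G_i(\psi)=0$. Indeed, if $G_j(\psi)>0$, slightly decreasing $\psi_j,\psi_{j-1},\dots$ in turn makes every $G_i$ positive. It also follows that the Jacobian of $(G_i)$ at $\psi$ is singular, since otherwise some direction increases every $G_i$. With $b_i=a_i\cos\psi_i$, singularity means that
$$\prod_ib_i=\prod_it\theta_i.$$
Thus all $\psi_i<\pi/2$, and so $t<1$ because (4.2) fails.

Choose positive rationals $k_i$ with product $1$, so close to $t\theta_i/b_i$ that
$$b_ik_i<\theta_i,\qquad0<b_i(\tan\psi_i-k_i\psi_{i+1})<\delta_i.$$
This is possible because $b_i\tan\psi_i-t\theta_i\psi_{i+1}=t\delta_i$. Choose $c_i>0$ with $c_i=k_ic_{i+1}$. For small $\varepsilon>0$, the numbers $\tau_i=\psi_{i+1}-\varepsilon c_{i+1}$ are positive and
$$0<b_i(\tan\psi_i-k_i\tau_i)<\delta_i,\qquad\bar L:=\max_i(\psi_i+N\varepsilon c_i)<\pi/2.\tag{4.5}$$

Let $\Gamma(s)=1+\mathbf is$ for $s\le0$ and $\Gamma(s)=e^{\mathbf is}$ for $s\ge0$. Define
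$$W_i(\varphi)=b_ie^{\mathbf i\psi_i}\,\Gamma(k_i(\varphi-\tau_i))\qquad(\varphi\in\mathbb R).$$
This curve is $b_ik_i$-Lipschitz. It has the increasing continuous argument
$$\omega_i(\varphi)=\psi_i+\chi(k_i(\varphi-\tau_i)),$$
where $\chi(s)=\arctan s$ for $s\le0$ and $\chi(s)=s$ for $s\ge0$. Since $b_ie^{\mathbf i\psi_i}\Gamma(-\tan\psi_i)=a_i$, (4.5) gives
$$|W_i(0)-a_i|<\delta_i,\qquad\omega_i(0)>0,\qquad b_i\le|W_i(\varphi)|\le1\quad(\varphi\ge0).$$

**Step 2: a planar iteration.** For $\varphi\in[0,\infty)^N$ put $L_i=\omega_i(\varphi_{i+1})-\varphi_i$ and $s_i=(\varphi_i-\psi_i)/c_i$. We have $k_i(\varphi_{i+1}-\tau_i)=c_i(s_{i+1}+\varepsilon)$ and $s\le\chi(s)\le s_+$. Therefore
$$s_{i+1}+\varepsilon\le s_i+L_i/c_i\le(s_{i+1}+\varepsilon)_+.\tag{4.6}$$

We claim that if all $L_i\ge0$, then all $L_i\le\bar L$. If every $s_j\ge-\varepsilon$, equality holds in (4.6), so $\sum L_i/c_i=N\varepsilon$ and the claim follows. Otherwise, start from an index with $s_j<-\varepsilon$ and apply (4.6) backwards around the cycle. This gives $s_i+L_i/c_i\le N\varepsilon$ for every $i$. Hence $L_i\le N\varepsilon c_i+\psi_i-\varphi_i\le\bar L$.

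Now put $z_i^0=a_i$, $\varphi_i^0=0$ and
$$z_i^{n+1}=(1-\alpha_n)z_i^n+\alpha_nW_i(\varphi_{i+1}^n),\tag{4.7}$$
where $\varphi_i^{n+1}$ is the argument of $z_i^{n+1}$ obtained by continuation along the segment from $z_i^n$. We show inductively that
$$\varphi_i^n\ge0,\qquad0\le L_i^n\le\bar L,\qquad b_i\cos\bar L\le|z_i^n|\le1.$$
These bounds hold for $n=0$. Suppose they hold for $n$. The component of $z_i^{n+1}$ in the direction of $z_i^n$ is at least $b_i\cos\bar L$, and the orthogonal component lies in $[0,\alpha_n]$. Moreover, $\varphi_i^{n+1}\le\omega_i(\varphi_{i+1}^n)$. Thus
$$0\le\varphi_i^{n+1}-\varphi_i^n\le\frac{\alpha_n}{b_i\cos\bar L}.\tag{4.8}$$
Since $\omega_i$ is increasing, $L_i^{n+1}\ge0$, and the claim gives $L_i^{n+1}\le\bar L$. Also $|z_i^{n+1}|\le1$ by convexity.

Suppose that one sequence $(\varphi_j^n)_n$ is bounded. By (4.6) all of them are bounded, and by (4.8) they converge. Then $W_i(\varphi_{i+1}^n)$ has a nonzero limit. Since $\sum\alpha_n=\infty$, (4.7) shows that $z_i^n$ has the same limit, so $L_i^n\to0$. But summing the first inequality in (4.6) gives $\sum_iL_i^n/c_i\ge N\varepsilon$. This contradiction proves that
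$$\varphi_i^n\to\infty\qquad(i=1,\dots,N).\tag{4.9}$$

**Step 3: the set-valued mappings.** Write $H=\mathbb C\times\mathbb R\times\mathbb R$, and let $K$ be the unit circle of the first factor. It satisfies (2.1) with $r=1$. Fix $i$ and omit this index. Choose $\sigma>0$ with
$$bk+3\sigma\le\theta,\qquad|W(0)-a|+3\sigma<\delta,\qquad(1-b\cos\bar L)^2+9\sigma^2<1.\tag{4.10}$$
Put $V(\varphi)=(W(\varphi),\sigma(3-\varphi)_+)$. This curve is $(bk+\sigma)$-Lipschitz. If $p$ is the denominator of $k$, then $V$ has period $2\pi p$ on $[3,\infty)$.

Call $\varphi,\varphi'\ge-1$ *equivalent* if they are equal, or if both are at least $\tau$, they are congruent modulo $2\pi$, and $W(\varphi)=W(\varphi')$. Adding the same nonnegative number to both preserves equivalence. There is $\gamma>0$ such that
$$|V(\varphi)-V(\varphi')|\ge\gamma\quad\text{for all congruent, inequivalent }\varphi,\varphi'\ge-1.\tag{4.11}$$
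Indeed, if both are at least $\tau$, then $W(\varphi)/W(\varphi')$ is a $p$-th root of unity other than $1$. Otherwise the smaller is less than $\tau<2$ and the larger is at least $2\pi-1>3$, so the second coordinates differ by at least $\sigma$.

Choose $\lambda\in(0,1/2)$ so small that $e^{\mathbf i\varphi}\mapsto V(\varphi)$ is $(bk+2\sigma)$-Lipschitz on each arc parametrized by an interval of length $4\lambda$. Take an integer $M$ with $M\lambda\ge3+2\pi p$. For $m=0,\dots,M$, use Proposition 2.3 to extend this mapping from the arc $|\varphi-m\lambda|\le2\lambda$ to $V_m:H\to\mathbb C\times\mathbb R$. Let $E_m\subset K$ be the shorter arc $|\varphi-m\lambda|\le\lambda$, and define
$$F(x)=\{(V_m(x),\ \sigma d_{E_m}(x)):0\le m\le M\}.$$
By (4.10), $F$ is $\theta$-Lipschitz. It has two further properties.

(a) $(V(\varphi),0)\in F(e^{\mathbf i\varphi})$ for every $\varphi\ge0$.

(b) A point of $F(e^{\mathbf i\varphi})$ whose last coordinate is less than $\sigma\lambda/2$ has the form $(V(\varphi'),s)$, with $\varphi'\ge-1$ congruent to $\varphi$.

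Property (a) follows from periodicity. For (b), a point of $K$ outside the longer arc has distance at least $2\sin(\lambda/2)\ge\lambda/2$ from $E_m$.

Suppose now that $v=(V(\tilde\varphi),0)$, where $\tilde\varphi\ge0$ is equivalent to $\varphi$, and that
$$0\le2\theta\Delta<\min\{\gamma,\sigma\lambda/2\}.\tag{4.12}$$
Let $v'$ be a point of $F(e^{\mathbf i(\varphi+\Delta)})$ nearest to $v$. By (a), this set contains $(V(\tilde\varphi+\Delta),0)$, so $\|v'-v\|\le\theta\Delta$. By (b), $v'=(V(\varphi'),s)$, and
$$|V(\varphi')-V(\tilde\varphi+\Delta)|\le2\theta\Delta<\gamma.$$
By (4.11), $\varphi'$ is equivalent to $\tilde\varphi+\Delta$, and hence to $\varphi+\Delta$. In particular $\varphi'\ge0$. By (a), the set also contains $(V(\varphi'),0)$, so minimality forces $s=0$. Thus $v'$ has the same form as $v$, and its first coordinate is $W(\varphi+\Delta)$.

**Step 4: conclusion.** Restore the indices. Take $q_i^0=(a_i,0,0)$ and $v_i^0=(W_i(0),3\sigma_i,0)$. The initial requirements hold by (a) and (4.10). Choose $\bar\alpha$ so small that all increments in (4.8) are at most $1$ and satisfy (4.12) for each of the $N$ mappings.

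By induction and Step 3, the first coordinate of $v_i^n$ is $W_i(\varphi_{i+1}^n)$, and
$$q_i^n\in\{z_i^n\}\times[0,3\sigma_i]\times\{0\},\qquad x_i^n=(e^{\mathbf i\varphi_i^n},0,0).$$
The last inequality in (4.10) provides $r'<1$. By (4.8) and (4.9), each $x_i^n$ travels around $K$ infinitely often, in angular steps of size at most $1$. Hence it does not converge. ∎

For $0<\theta<1$ put
$$\Phi(\theta)=\max_{0\le\psi\le\pi/2}(\sin\psi-\theta\psi)=\sqrt{1-\theta^2}-\theta\arccos\theta.$$

**COROLLARY 4.5.** *Let $\theta_i=\theta<1$, $a_i=1$ and $\delta_i=\delta$ for all $i$. For every $N$, condition (4.2) holds if and only if $\delta\le\Phi(\theta)$. Thus $r\Phi(\theta)$ is the largest bound on the initial residuals that guarantees convergence of the error-free algorithm from points $q_i^0\in K$, for all such systems and all $\alpha_n\in[0,1]$ with divergent sum.*

*Proof.* If $\delta\le\Phi(\theta)$, take $\psi_i=\arccos\theta$. Conversely, if (4.2) holds and $\psi_i$ is the smallest coordinate, then $\delta\le\sin\psi_i-\theta\psi_i\le\Phi(\theta)$. Now apply Theorems 4.3 and 4.4. ∎

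The next example limits every method. It contains a cut-off version of Kakutani's fixed-point-free mapping [8].

**THEOREM 4.6.** *Let $0<\theta<1$ and $\delta>(1-\theta)^{3/2}$. There are a uniformly $r$-prox-regular set $K\subset\ell^2$, a $\theta$-Lipschitz mapping $f:\ell^2\to\ell^2$ and a point $x^0\in K$ with $\|f(x^0)-x^0\|<r\delta$, such that for every $N$ the model system with $F_i(x)=\{f(x)\}$ has no solution of (3.2).*

*Proof.* Let $e_0,e_1,\dots$ be an orthonormal basis and put
$$K=\{x:\|x\|=1,\ \langle x,e_0\rangle\ge0\}.$$
The proximal normals at $x$ are the vectors $\lambda x-\mu e_0$ with $\lambda\in\mathbb R$, $\mu\ge0$ and $\mu\langle x,e_0\rangle=0$. For $x'\in K$,
$$\langle\lambda x-\mu e_0,x'-x\rangle\le-\tfrac\lambda2\|x'-x\|^2,$$
so (2.1) holds with $r=1$.

Choose $b\in(0,\theta)$ with $(1-b)^{3/2}<\delta$, and put $c=\sqrt{1-b}$. Choose $x^0\in K$ with $\|x^0-e_0\|=c$. Then $\nu=(x^0-be_0)/c$ is a unit vector and $\langle\nu,e_0\rangle=c/2>0$. Take $\varepsilon\in(0,1)$ and $\rho\in(0,c/3)$ so small that
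$$\frac{b\sqrt{1+\varepsilon^2}}{\sqrt{1-\rho^2}}\le\theta,\qquad\frac{bc}{c-3\rho}\le\theta.\tag{4.13}$$

Let $E=e_0^\perp$, and let $R$ be the shift $e_j\mapsto e_{j+1}$ on $E$. With $m(t)=\min\{t,(2\rho-t)_+\}$, define $J:E\to E$ by
$$J(z)=\varepsilon(\rho-\|z\|)_+e_1+m(\|z\|)\frac{Rz}{\|z\|},$$
where the last term is zero at $z=0$. Since $m$ is $1$-Lipschitz and $0\le m(t)\le t$, the last term is a nonexpansive function of $z$. The two terms are orthogonal, so $J$ is $\sqrt{1+\varepsilon^2}$-Lipschitz. Also $\|J(z)\|\le\rho$, and $J(z)=0$ for $\|z\|\ge2\rho$.

The mapping $J$ has no periodic point. Indeed, an orbit of period $N$ lies in the ball of radius $\rho$, where $J(z)=\varepsilon(\rho-\|z\|)e_1+Rz$. Each point of the orbit therefore has coordinates satisfying $z_{j+N}=z_j$, and must be zero. But $J(0)\ne0$.

For $x\in K$, let $\hat x$ be its component in $E$ and put $D(x)=\|x-e_0\|$. Note that $D(x)\le\sqrt2\|\hat x\|$. Define
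$$f(x)=\begin{cases}b\big(\sqrt{1-\|J(\hat x)\|^2}\,e_0+J(\hat x)\big),&D(x)\le3\rho,\\[2pt] be_0+\ell(x)\nu,&D(x)>3\rho,\end{cases}\qquad\ell(x)=bc\min\Big\{1,\frac{D(x)-3\rho}{c-3\rho}\Big\}.$$
By (4.13), each formula is $\theta$-Lipschitz. The first, as a function of $\hat x\in E$, equals $be_0$ when $\|\hat x\|\ge2\rho$. Thus, if $D(x)\le3\rho<D(x')$, then
$$\|f(x)-be_0\|\le\theta(2\rho-\|\hat x\|)_+\le\theta(3\rho-D(x)),\qquad\|f(x')-be_0\|\le\theta(D(x')-3\rho).$$
Adding these bounds shows that $f$ is $\theta$-Lipschitz on $K$. Extend it to $\ell^2$ by Proposition 2.3. We have $x^0-f(x^0)=(1-b)c\nu$, whose norm is $(1-b)^{3/2}<\delta$.

Suppose that $(x_i)$ is a solution. By Lemma 3.1, $f(x_{i+1})-x_i\in N_K^P(x_i)$. Since $\langle f(x),e_0\rangle>0$ on $K$, the description of the normals gives $\langle x_i,e_0\rangle>0$ and
$$x_i=G(x_{i+1}),\qquad G(x)=f(x)/\|f(x)\|.$$
If $D(x)\le3\rho$, the component of $G(x)$ in $E$ is $J(\hat x)$, so $D(G(x))\le\sqrt2\rho$. If $D(x)>3\rho$, then $\|f(x)\|>b$ and
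$$\ell(x)^2=(\|f(x)\|-b)^2+b\|f(x)\|\,D(G(x))^2.$$
In this case $D(G(x))<\ell(x)/b\le D(x)$. Considering the largest of the numbers $D(x_i)$, we conclude that all of them are at most $3\rho$. Hence $(\hat x_i)$ is a periodic orbit of $J$, a contradiction. ∎

By Example 3.4, this system meets hypotheses (i)–(vi) of [12, Theorem 4.4] with $\Theta<1$. The existence assertion there therefore needs an additional assumption. For one inequality, the bound in Theorem 4.6 is optimal.

**THEOREM 4.7.** *Let $N=1$ and let the system be of type $\theta<1$. For $y\in H$ put*
$$S(y)=\{g(x)-\eta Q(u,v):x=h^{-1}(y),\ u\in T(x),\ v\in F(x)\}.$$
*If $\|w^0-y^0\|<r(1-\theta)^{3/2}$ for some $y^0\in K$ and $w^0\in S(y^0)$, then a projection solution exists.*

*Proof.* The mapping $S$ is $\theta$-Lipschitz in the sense of Definition 2.4. Choose $b\in(\theta,1)$ with $\|w^0-y^0\|\le(1-b)^{3/2}$. Put $B=\{d_K\le1-b\}$ and $\Sigma=\{d_K=1-b\}$, so that $w^0\in B$.

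For $q\in\Sigma$ and $c=\|P_Kq-y^0\|$, Lemma 2.5 and the Cauchy–Schwarz inequality give
$$\|q-y^0\|\ge\sqrt{(1-b)^2+bc^2}\ge(1-b)^{3/2}+bc.$$
Thus $\|q-w^0\|\ge b\|P_Kq-y^0\|$. By Lemma 2.5 and Proposition 2.3, there is a $1/b$-Lipschitz mapping $\Pi:H\to H$ with $\Pi=P_K$ on $\Sigma$ and $\Pi(w^0)=y^0$. The mappings $\Pi_t=(1-t)\Pi+tP_K$, $0\le t\le1$, are $1/b$-Lipschitz on $B$.

Fix an integer $m\ge1$ and put $q^0=q^1=w^0$, so that $q^1\in S(\Pi_0q^0)$. For $j=1,\dots,m$, as long as $q^j\in B$, choose $q^{j+1}\in S(\Pi_{j/m}q^j)$ with
$$\ell_j:=\|q^{j+1}-q^j\|\le\theta\|\Pi_{j/m}q^j-\Pi_{(j-1)/m}q^{j-1}\|.$$
Put $\ell_0=0$ and $s_j=\ell_0+\dots+\ell_{j-1}$. Since $P_K-\Pi$ is Lipschitz on $B$, there is $C$ independent of $m$ with
$$\ell_j\le\frac\theta b\,\ell_{j-1}+\frac Cm(1+s_j).$$
As $s_j$ is nondecreasing, induction gives $\ell_j\le C'(1+s_j)/m$, where $C'=C/(1-\theta/b)$. Hence $1+s_j\le e^{C'}$, and $\ell_j=O(1/m)$ uniformly in $j$.

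If $q^1,\dots,q^m\in B$, then $q^{m+1}\in S(P_Kq^m)$ is within $O(1/m)$ of $q^m$. Otherwise let $q^{j+1}$ be the first point outside $B$. The segment $[q^j,q^{j+1}]$ meets $\Sigma$, so $\|\Pi_{j/m}q^j-P_Kq^j\|\le2\ell_j/b$. Thus $S(P_Kq^j)$ contains a point within $O(1/m)$ of $q^j$.

In either case, for large $m$ we obtain $q\in B$ and $w\in S(P_Kq)$ with $\|w-q\|\le b\,\Phi(\theta/b)$. Start Algorithm 4.1 from these data, with $\alpha_n=1$ and no errors. Condition (4.2) holds with $\psi=\arccos(\theta/b)$, and Theorem 4.3 applies. ∎

**REMARK 4.8.** The two thresholds satisfy
$$\Phi(\theta)<(1-\theta)^{3/2}<\frac3{2\sqrt2}\,\Phi(\theta)<1.061\,\Phi(\theta)\qquad(0<\theta<1).$$
Indeed, $\Phi(\theta)=\int_\theta^1\arccos t\,dt$ and $(1-\theta)^{3/2}=\int_\theta^1\frac32\sqrt{1-t}\,dt$. The quotient of the integrands is strictly decreasing and tends to $2\sqrt2/3$ as $t\to1$. Hence the quotient of the integrals decreases strictly from $1$ to $2\sqrt2/3$.

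By comparison, the contraction argument on $\{d_K\le tr\}$ has factor $\theta/(1-t)$ and requires $\delta\le t(1-\theta/(1-t))$. The best choice of $t$ gives $(1-\sqrt\theta)^2$. At $\theta=0.99$, this bound is about $2.5\cdot10^{-5}$, Corollary 4.5 gives about $9.43\cdot10^{-4}$, and solutions may fail to exist above $10^{-3}$.

For $N\ge2$ we have located the solvability threshold only within the interval $[\,r\Phi(\theta),\,r(1-\theta)^{3/2}]$. Also, Theorem 4.4 concerns small relaxation parameters and conditions expressed through $\theta_i,a_i,\delta_i$. It does not exclude a gain for one particular large parameter, or for operators with further structure.

## References

[1] Q. H. Ansari, J. Balooee and J.-C. Yao, *Iterative algorithms for systems of extended regularized nonconvex variational inequalities and fixed point problems*, Appl. Anal. 93 (2014), 972–993.

[2] M. V. Balashov, *About the gradient projection algorithm for a strongly convex function and a proximally smooth set*, J. Convex Anal. 24 (2017), 493–500.

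[3] M. V. Balashov, B. T. Polyak and A. A. Tremba, *Gradient projection and conditional gradient methods for constrained nonconvex minimization*, arXiv:1906.11580.

[4] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed., SIAM, 1999.

[5] J.-D. Boissonnat, A. Lieutier and M. Wintraecken, *The reach, metric distortion, geodesic convexity and the variation of tangent spaces*, J. Appl. Comput. Topol. 3 (2019), 29–58.

[6] F. H. Clarke, R. J. Stern and P. R. Wolenski, *Proximal smoothness and the lower-$C^2$ property*, J. Convex Anal. 2 (1995), 117–144.

[7] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. 93 (1959), 418–491.

[8] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo 19 (1943), 269–271.

[9] L. V. Kantorovich and G. P. Akilov, *Functional Analysis*, 2nd ed., Pergamon, 1982.

[10] S. B. Nadler, Jr., *Multi-valued contraction mappings*, Pacific J. Math. 30 (1969), 475–488.

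[11] R. A. Poliquin, R. T. Rockafellar and L. Thibault, *Local differentiability of distance functions*, Trans. Amer. Math. Soc. 352 (2000), 5231–5249.

[12] Salahuddin, *System of generalized nonlinear regularized nonconvex variational inequalities*, Korean J. Math. 24 (2016), 181–198.

[13] G. Stampacchia, *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris 258 (1964), 4413–4416.

[14] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. 67 (1945), 83–93.

[15] Y. Zhao, L. Shi and R. Chen, *Convergence analysis of an iterative algorithm for the extended regularized nonconvex variational inequalities*, J. Inequal. Appl. 2017, Paper No. 87.
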